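# Proto-Studniarski derivatives without semi-derivatives: a dimension threshold for continuous set-valued maps

Claude

*Autonomous unpublished manuscript*

**Abstract** Calculus rules for Studniarski derivatives have been proved under the semi-derivative property, and also under the weaker proto-derivative property combined with metric subregularity. We ask whether a lower semicontinuous map $F:\mathbb R^n\rightrightarrows\mathbb R^k$ with nonempty closed graph can have the weaker property everywhere and the stronger one nowhere. If $n=1$, if $k\le 3$, or if $F$ has convex values, then first-order proto-derivatives at all points of the graph yield first-order semi-derivatives on a dense subset of it. For $n\ge2$ and $k\ge4$, we construct such a map with proto-derivatives of every order at every point and no semi-derivative of any order at any point. The construction rests on an open, Lipschitz, everywhere differentiable map $\mathbb R^{n+2}\to\mathbb R^n$, $n\ge2$, whose derivative has rank at most one. The dimension $n+2$ is the least possible. Consequences for the chain rule and for weak perturbation maps are given.

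**Keywords** Studniarski derivative · Proto-derivative · Semi-derivative · Open map · Metric tree · Weak perturbation map

**Mathematics Subject Classification** 49J53 · 26B05 · 54C60 · 90C31

## 1 Introduction

Differentiating the perturbation map of an optimization problem requires calculus rules for derivatives of set-valued maps. For the higher-order derivatives that originate in Studniarski's work [19], such rules and their applications were developed in [2,5] under the semi-derivative property. Anh [1] replaced this property by the weaker proto-derivative property, together with a directional metric subregularity condition. At first order, the two properties go back to Penot [13] and Rockafellar [16], respectively.

The examples that separate the two properties in [1] are obtained by deleting points from the domain of a smooth function. They are neither lower semicontinuous nor closed. Continuous maps can also separate the properties at particular points, as $x\mapsto x^{1/3}$ does at the origin. This raises the following question.

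*Suppose that a continuous set-valued map $F:\mathbb R^n\rightrightarrows\mathbb R^k$ with nonempty values has proto-Studniarski derivatives of all orders at every point of its graph. Must it have a semi-Studniarski derivative of some order somewhere?*

Here continuous means lower semicontinuous with closed graph. We show that the answer is positive **if and only if $n=1$ or $k\le3$** (Theorems 3.1 and 3.3). In these dimensions, and for convex-valued maps in all dimensions, first-order proto-derivatives at every point already give first-order semi-derivatives on a dense subset of the graph.

The negative part comes from a result on single-valued maps (Theorem 3.2): *for $n\ge2$, there is an open, Lipschitz, everywhere differentiable map $\mathbb R^d\to\mathbb R^n$ whose derivative has rank at most one at every point if and only if $d\ge n+2$.* Thus an open differentiable map need not have a single regular point. For $C^1$ maps this is excluded by the constant rank theorem.

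Let us describe the closest earlier work. First-order proto- and semi-derivatives coincide under the Aubin property [16,17], which we do not assume. Gfrerer [8] proved that a closed graph is a Lipschitz manifold near each point of strict proto-differentiability. We reach such points by a category argument in the spirit of Choquet's theorem on contingents and paratingents [4].

Kaufman [12] constructed $C^1$ *surjections* $[0,1]^{n+1}\to[0,1]^n$ of rank at most one, and topologically nontrivial maps of deficient rank were found in [9,21]. Kaufman's maps are not open, but they are our building block. Open Lipschitz maps were studied as nonlinear quotients in [3]. We know of no earlier open Lipschitz map between Euclidean spaces whose derivative is nowhere surjective. Our lower bound on the dimension uses the factorization of Lipschitz maps through trees, due to Wenger and Young [21] and, in the form needed here, to Esmayli and Hajłasz [6].

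Section 2 collects definitions and two known results. The main theorems are proved in Sect. 3. In Sect. 4 they are applied to the chain rule and to weak perturbation maps. Section 5 lists some remaining questions.

## 2 Preliminaries

All vector spaces are Euclidean. We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls. If $B$ is a closed ball, $cB$ is the concentric closed ball with $c$ times the radius. A set is *$r$-separated* if its distinct points are at distance at least $r$. The Jacobian matrix of $f$ is $\nabla f$, and $\mathcal H^s$ is Hausdorff measure. A map is *open* if it sends open sets to open sets. Rademacher's theorem and the area and coarea formulas [7] are used freely.

A map $F:\mathbb R^n\rightrightarrows\mathbb R^k$ is *lower semicontinuous* if $\{x\mid F(x)\cap O\neq\emptyset\}$ is open for each open $O$. Equivalently, the projection $\operatorname{gr}F\to\mathbb R^n$ is open. We call $F$ *continuous* if, in addition, $\operatorname{gr}F$ is closed.

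**Definition 2.1** (see [1,20]) Let $m\ge1$ be an integer and $(x_0,y_0)\in\operatorname{gr}F$. Consider the relation
$$y_0+t_j^mv_j\in F(x_0+t_ju_j)\quad\text{for all large }j.\tag{1}$$
The $m$th-order upper, weak lower and lower Studniarski derivatives are
$$\begin{aligned}
D^mF(x_0,y_0)(u)&=\{v\mid \exists t_j\downarrow0,\ \exists (u_j,v_j)\to(u,v)\text{ with (1)}\},\\
D_w^mF(x_0,y_0)(u)&=\{v\mid \forall t_j\downarrow0,\ \exists (u_j,v_j)\to(u,v)\text{ with (1)}\},\\
D_l^mF(x_0,y_0)(u)&=\{v\mid \forall t_j\downarrow0,\ \forall u_j\to u,\ \exists v_j\to v\text{ with (1)}\}.
\end{aligned}$$
The map $F$ has the $m$th-order *proto-Studniarski derivative* at $(x_0,y_0)$ if $D_w^mF(x_0,y_0)=D^mF(x_0,y_0)$. It has the $m$th-order *semi-Studniarski derivative* there if $D_l^mF(x_0,y_0)=D^mF(x_0,y_0)$.

We shorten these names to proto-derivative and semi-derivative. The first-order proto-derivative exists at $z\in\operatorname{gr}F$ exactly when $(\operatorname{gr}F-z)/t$ converges in the Painlevé–Kuratowski sense as $t\downarrow0$. The limit is then $\operatorname{gr}D^1F(z)$. This convergence of sets is equivalent to pointwise convergence of their distance functions [17, Chap. 4].

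A closed set $G\subseteq\mathbb R^N$ is *strictly smooth* at $z_0\in G$ if $(G-z)/t$ converges as $z\to z_0$ in $G$ and $t\downarrow0$, see [15].

**Lemma 2.1** ([8, Proposition 3.1]) *Let a closed set $G$ be strictly smooth at $z_0$, with limit $T$. Then $T$ is a linear subspace. After a permutation of coordinates, $G$ coincides near $z_0$ with the graph of a Lipschitz map on an open subset of $\mathbb R^{\dim T}$, strictly differentiable at the point corresponding to $z_0$.*

Combining this with the inverse function theorem for strictly differentiable maps gives the form that we use: *every linear map that sends $T$ isomorphically onto its target space sends a neighbourhood of $z_0$ in $G$ onto an open set in a bi-Lipschitz way.*

A *metric tree* is a geodesic metric space in which any two distinct points are joined by a unique arc.

**Lemma 2.2** ([6, Theorem 1.9]) *Let $Q$ be a closed cube and let $\psi:Q\to\mathbb R^\nu$ be Lipschitz with $\operatorname{rank}\nabla\psi\le1$ almost everywhere. Then $\psi=\sigma\circ\varphi$ for a metric tree $Z$ and Lipschitz maps $\varphi:Q\to Z$ and $\sigma:Z\to\mathbb R^\nu$.*

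## 3 Proto- and semi-derivatives of continuous maps

### 3.1 Semi-derivatives on a dense set

We begin with three lemmas.

**Lemma 3.1** *Let $G\subseteq\mathbb R^N$ be closed. Suppose that, for every $z\in G$, the sets $(G-z)/t$ converge to a set $T(z)$ as $t\downarrow0$. Then $G$ is strictly smooth at every point of a dense $G_\delta$ subset of $G$.*

*Proof* Put $h_w(z,t)=d(w,(G-z)/t)$. This function is continuous in $z$ and $1$-Lipschitz in $w$, and it tends to $d(w,T(z))$ as $t\downarrow0$. Fix $w\in\mathbb Q^N$ and $i\in\mathbb N$. The closed sets
$$G_j=\{z\in G\mid |h_w(z,t)-h_w(z,t')|\le1/i\ \text{ for all }t,t'\in(0,1/j]\}$$
cover $G$. By Baire's theorem, the union $O_{w,i}$ of their relative interiors is dense in $G$.

If $z_0$ lies in the relative interior of $G_j$, then for $z\in G$ near $z_0$ and $t\le1/j$,
$$|h_w(z,t)-d(w,T(z_0))|\le 2/i+|h_w(z,1/j)-h_w(z_0,1/j)|.$$
Hence, if $z_0\in\bigcap_{w,i}O_{w,i}$, we have $h_w(z,t)\to d(w,T(z_0))$ as $z\to z_0$ and $t\downarrow0$. This holds for rational $w$, and therefore for all $w$. □

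**Lemma 3.2** *Let $\Omega\subseteq\mathbb R^e$ be nonempty and open, let $\nu\ge1$, and let $\psi:\Omega\to\mathbb R^\nu$ be locally Lipschitz and open.*

(i) *We have $e\ge\nu$. If $e=\nu$ or $\nu=1$, then $\nabla\psi$ is surjective on a set of positive measure.*

(ii) *If $\nu\ge2$ and $\operatorname{rank}\nabla\psi\le1$ almost everywhere, then $e\ge\nu+2$.*

*Proof* (i) The image of $\psi$ has positive measure. This gives $e\ge\nu$ and, by the area formula, the assertion for $e=\nu$. If $\nu=1$ and $\nabla\psi=0$ almost everywhere, then $\psi$ is locally constant, so it is not open.

(ii) By (i), it remains to exclude $e=\nu+1$. Take a closed cube $Q\subseteq\Omega$ and write $\psi|_Q=\sigma\circ\varphi$ as in Lemma 2.2. By the coarea formula, $\mathcal H^1(Q\cap\psi^{-1}(c))=0$ for almost every $c$. Since $\psi(\operatorname{int}Q)$ is open, one of these null fibres contains a point $w_0\in\operatorname{int}Q$.

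The distances from $w_0$ to the points of this fibre form a null subset of $\mathbb R$. So there is a closed ball $B\subseteq\operatorname{int}Q$, centred at $w_0$, whose boundary misses the fibre. The compact connected set $\varphi(\partial B)$ then does not contain $\varphi(w_0)$.

Let $b$ be the midpoint of the arc from $\varphi(w_0)$ to a nearest point of $\varphi(\partial B)$. Then $b\notin\varphi(\partial B)$, and $b$ separates the ends of that arc. Hence the component $V$ of $Z\setminus\{b\}$ containing $\varphi(w_0)$ misses $\varphi(\partial B)$. Moreover, $V$ is open and $\operatorname{cl}V\subseteq V\cup\{b\}$.

It follows that $O=\operatorname{int}B\cap\varphi^{-1}(V)$ is a nonempty bounded open set with $\varphi=b$ on $\partial O$. The function $|\psi-\sigma(b)|$ vanishes on $\partial O$, so it attains its maximum over $\operatorname{cl}O$ at a point of $O$. This contradicts the openness of $\psi$. □

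**Lemma 3.3** *Let $\Phi=(\Phi_1,\Phi_2)$ be a bi-Lipschitz map from an open subset of a Euclidean space onto a relatively open subset of $\operatorname{gr}F$. If $\Phi$ is differentiable at $w$ and $\nabla\Phi_1(w)$ is surjective, then $F$ has the first-order semi-derivative at $\Phi(w)$.*

*Proof* Let $v\in D^1F(\Phi(w))(u)$. Since $\Phi^{-1}$ is Lipschitz, $(u,v)=\nabla\Phi(w)h$ for some $h$. Let $S$ be a right inverse of $\nabla\Phi_1(w)$. Given $t_j\downarrow0$ and $u_j\to u$, put
$$g_j(c)=\frac{\Phi_1(w+t_j(h+Sc))-\Phi_1(w)}{t_j}-u_j,\qquad c\in\bar B(0,1)\subseteq\mathbb R^n.$$
These continuous maps converge uniformly to the identity. For large $j$, Brouwer's theorem applied to $c\mapsto c-g_j(c)$ gives $c_j$ with $g_j(c_j)=0$, and necessarily $c_j\to0$. The vectors
$$v_j=\frac{\Phi_2(w+t_j(h+Sc_j))-\Phi_2(w)}{t_j}$$
converge to $v$ and satisfy (1) with $m=1$. □

**Theorem 3.1** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^k$ be continuous and have the first-order proto-derivative at every point of its graph. Assume one of the following conditions:*

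(a) *$n=1$;*

(b) *no set $D^1F(z)(0)$, $z\in\operatorname{gr}F$, contains a four-dimensional linear subspace (this is automatic if $k\le3$);*

(c) *$F$ has convex values.*

*Then $F$ has the first-order semi-derivative on a dense subset of $\operatorname{gr}F$.*

*Proof* By Lemma 3.1, it suffices to find a point with a semi-derivative arbitrarily close to a given point $z_0$ of strict smoothness. Let $T=\operatorname{gr}D^1F(z_0)$, which is a subspace, and set
$$X_1=\operatorname{dom}D^1F(z_0),\quad X_2=X_1^\perp,\quad Y_1=D^1F(z_0)(0),\quad \nu=\dim X_2,\quad e=\dim Y_1.$$
The orthogonal projection onto $X_1\times Y_1$ maps $T$ isomorphically onto that space. By Lemma 2.1, arbitrarily small open neighbourhoods $G_0$ of $z_0$ in $\operatorname{gr}F$ have bi-Lipschitz parametrizations $\Phi:\Omega_1\times\Omega_2\to G_0$. Here $\Omega_1\subseteq X_1$ and $\Omega_2\subseteq Y_1$ are open balls, and
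$$\Phi_1(x_1,y_1)=x_1+\psi(x_1,y_1),\qquad \psi(x_1,y_1)\in X_2.$$
The map $\Phi_1$ is open, because $F$ is lower semicontinuous. By Lemma 3.3 and Rademacher's theorem, we need only show that $\nabla\Phi_1$ is surjective on a set of positive measure. This is clear if $\nu=0$, so let $\nu\ge1$.

For open $O\subseteq\Omega_2$, the set $x_1+\psi(x_1,O)$ is the intersection of $x_1+X_2$ with the open set $\Phi_1(\Omega_1\times O)$. Thus every map $\psi(x_1,\cdot):\Omega_2\to X_2$ is open, and $e\ge\nu$.

Under (a) we have $\nu=1$. Under (b) we have $e\le3$, so $\nu=1$, or $e=\nu$, or $(e,\nu)=(3,2)$. In each case Lemma 3.2 shows that, for every $x_1$, the derivative of $\psi(x_1,\cdot)$ is surjective on a set of positive measure. Fubini's theorem gives the claim.

Now assume (c), and put $d=\dim T\ge n$. A continuous map from a compact $d$-cube to $\mathbb R^n$ has a fibre of topological dimension at least $d-n$ [10, Theorem VI 7]. Hence, for some $x$, the set $\{y\mid(x,y)\in G_0\}$ has dimension at least $d-n$. Being relatively open in the convex set $F(x)$, it contains a nondegenerate $(d-n)$-simplex. By lower semicontinuity and convexity, the same holds for all $x'$ near $x$. So the fibres of $\Phi_1$ over a nonempty open set have positive $\mathcal H^{d-n}$ measure, and the coarea formula gives the claim. □

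*Remark 3.1* "Dense" cannot be replaced by "residual", even for $n=k=1$. Pompeiu's construction [14] gives a differentiable increasing bijection $h$ of $\mathbb R$ with $h'=0$ on a dense $G_\delta$ set. The map $h^{-1}$ has the first-order proto-derivative everywhere, but has the semi-derivative only at points corresponding to $h'\ne0$.

The restriction to first order is also necessary. For $m\ge2$, the identity of $\mathbb R$ has the $m$th-order proto-derivative everywhere and the $m$th-order semi-derivative nowhere.

### 3.2 An open map of rank at most one

**Theorem 3.2** *Let $n\ge2$. There is an open Lipschitz map $f:\mathbb R^d\to\mathbb R^n$ which is differentiable and satisfies $\operatorname{rank}\nabla f\le1$ at every point if and only if $d\ge n+2$.*

Necessity is Lemma 3.2(ii). For sufficiency we may take $d=n+2$, since larger $d$ follow by composing with a linear projection. Put $q=n+1$.

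We shall repeatedly insert small copies of Kaufman's map. A copy supported in a ball would create a local extremum that survives small perturbations. We therefore insert the copies along thin tubes with both ends at infinity. The first lemma is a version of Kaufman's theorem [12], with a proof for completeness.

**Lemma 3.4** *There is a $C^1$ map $K:\mathbb R^q\to\mathbb R^n$ which vanishes outside $B(0,1)$, satisfies $\operatorname{rank}\nabla K\le1$, and has $[-1,1]^n$ in its image.*

*Proof* Since $q>n$, for a large integer $b$ the unit ball contains $b^n$ disjoint balls $\bar B(p_i,4/b)$. Write $[-1,1]^n$ as the union of $b^n$ cubes $c_i+b^{-1}[-1,1]^n$. Choose smooth functions $\phi_i$ supported in $B(p_i,4/b)$ and equal to $1$ on $B(p_i,3/b)$.

The $C^1$ maps of rank at most one that vanish outside $B(0,1)$ form a complete metric space under the $C^1$ norm. The operator
$$(\mathcal TK)(\xi)=\sum_i\Big(\phi_i(\xi)c_i+b^{-1}K\big(b(\xi-p_i)/2\big)\Big)$$
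preserves this space, because the $i$th copy of $K$ is supported where $\phi_i$ is constant. It is a contraction with ratio $1/2$.

The image $I$ of its fixed point is compact and contains every set $c_i+b^{-1}I$. So the number $\Delta=\max\{d(c,I)\mid c\in[-1,1]^n\}$ satisfies $\Delta\le\Delta/b$, and is zero. □

The next lemma shows that the values of a map of rank at most one can be sampled at widely separated points. The set $\Lambda$ in its proof is a weak form of the uniformly discrete dense forests of [18].

**Lemma 3.5** *Let $N\subseteq\mathbb R^q$ be open, let $A\subseteq N$ be compact, and let $g:N\to\mathbb R^n$ be $C^1$ with $\operatorname{rank}\nabla g\le1$. For each $M>0$ there is $R>0$ with the following property. For all small $a>0$, there is an $Ma$-separated set which contains, for every $\xi\in A$, a point $p$ with*
$$|p-\xi|\le Ra,\qquad |g(p)-g(\xi)|<a.$$

*Proof* Choose $\varepsilon\in(0,1)$ with $\varepsilon M\|\nabla g\|\le1/2$ on $A$. We first find $L>0$ and a $1$-separated set $\Lambda\subseteq\mathbb R^q$ that meets every set
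$$\{p\mid |p-\xi|<L,\ |\langle\ell,p-\xi\rangle|<\varepsilon\},\qquad \xi\in\mathbb R^q,\ |\ell|=1.\tag{2}$$

Choose $\lceil L^{5/4}\rceil$ independent uniform points in the torus $\mathbb R^q/L\mathbb Z^q$. The probability that two of them are at distance less than $1$ is $O(L^{5/2-q})$. This tends to zero as $L\to\infty$, since $q\ge3$.

Let $\xi'$ range over an $\varepsilon/4$-net of the torus and $\ell'$ over an $\varepsilon/L$-net of the unit sphere, with $O(L^{2q})$ pairs in total. Each slab
$$\{p\mid |p-\xi'|<L/4,\ |\langle\ell',p-\xi'\rangle|<\varepsilon/2\}$$
has probability at least $c/L$, where $c=c(q,\varepsilon)>0$. So the probability that some slab contains no chosen point is $O(L^{2q}\exp(-cL^{1/4}))$, which also tends to zero.

For large $L$, fix a choice for which neither event occurs, and let $\Lambda$ be its periodic lift. Every set (2) contains a lift of one of the slabs, so it meets $\Lambda$.

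Now use the set $Ma\Lambda$ and $R=ML$. For $\xi\in A$, the rank condition gives a unit vector $\ell$ with $|\nabla g(\xi)h|=\|\nabla g(\xi)\|\,|\langle\ell,h\rangle|$ for all $h$. By (2), some $p\in Ma\Lambda$ satisfies $|p-\xi|\le Ra$ and $|\nabla g(\xi)(p-\xi)|\le a/2$. The Taylor remainder is $o(a)$, uniformly in $\xi\in A$. □

**Definition 3.1** A *tube system* is a smooth diffeomorphism $\Psi$ from $\mathbb R\times N$ onto an open subset of $\mathbb R^d$ such that $|\Psi(s,\xi)|\to\infty$ as $|s|\to\infty$, uniformly for $\xi$ in compact subsets of $N$. Here $N\subseteq\mathbb R^q$ is bounded and open, and need not be connected.

A $C^1$ map $f:\mathbb R^d\to\mathbb R^n$ with $\operatorname{rank}\nabla f\le1$ is *tubular* if there are a tube system $\Psi$, a nonempty compact set $A\subseteq N$ and a map $g$ on $N$ such that
$$f(\Psi(s,\xi))=g(\xi)\ \text{ on }\mathbb R\times N,\qquad \nabla f=0\ \text{ outside }\Psi(\mathbb R\times A).$$

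In this situation $g$ is $C^1$ of rank at most one, and $\Psi(\mathbb R\times A')$ is closed for every compact $A'\subseteq N$. The zero map is tubular.

We fix a model for the insertions. Let $\gamma:\mathbb R\to[1,\infty)\times[-\frac14,\frac14]$ be a smooth embedded U-shaped curve of unit speed, whose ends are the half-lines $[2,\infty)\times\{\pm\frac14\}$. Let $\mathbf n$ be its unit normal. For small $\alpha>0$,
$$\Upsilon(s,\xi)=\big(\gamma(s)+\alpha\xi_1\mathbf n(s),\ \alpha\xi_2,\dots,\alpha\xi_q\big),\qquad \xi\in B(0,2),$$
is a tube system with image in $(0,\infty)\times B(0,\frac12)$.

Define $\beta(\Upsilon(s,\xi))=K(\xi)$, and $\beta=0$ elsewhere. Then $\beta$ is $C^1$, has rank at most one, and vanishes outside $(0,\infty)\times B(0,\frac12)$. It does not depend on its first variable when that variable is large. Hence there is $c_0>0$ with
$$|\beta|\le c_0,\qquad\|\nabla\beta\|\le c_0,\qquad \beta\big([0,c_0]\times B(0,\tfrac12)\big)\supseteq[-1,1]^n.\tag{3}$$

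The following proposition is the inductive step. Its slowly varying cut-off plays the same role as the slowly varying bumps in constructions of differentiable nowhere monotone functions, such as [11].

**Proposition 3.1** *Let $f$ be tubular, let $B,E\subseteq\mathbb R^d$ be closed balls with $2B\subseteq E$, and let $\varepsilon>0$. There are a tubular map $\tilde f$ and a function $\chi:\mathbb R^d\to[0,1]$ with the following properties.*

(a) *$|\tilde f-f|\le\varepsilon$ on $\mathbb R^d$.*

(b) *For each $w\in E$ there is $w'$ with $|w'-w|\le\varepsilon$ and $\tilde f(w')=f(w)$.*

(c) *$\|\nabla\tilde f-\chi\nabla f\|\le\varepsilon$ on $E$.*

(d) *For all $w,w'\in E$ there is $\theta\in[\chi(w),1]$ with*
$$|\tilde f(w')-\tilde f(w)-\theta(f(w')-f(w))|\le\varepsilon|w'-w|.$$

(e) *$\tilde f(B)\subseteq\operatorname{int}\tilde f(2B)$.*

*Proof* Let $\Psi,N,A,g$ be as in Definition 3.1, and put $\Sigma=\Psi(\mathbb R\times A)$.

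*Step 1: Preparation.* We may assume that $B$ meets $\Sigma$. Otherwise $B$ lies in a component $O$ of $\mathbb R^d\setminus\Sigma$, and $f$ is constant on $O$. Since $\emptyset\ne\partial O\subseteq\Sigma$, the set $O$ contains a point $\Psi(s_0,\xi_0)$. Choose a diffeomorphism $h$ of $\mathbb R^d$ that moves this point into $B$ and is the identity outside a compact subset of $O$. As $f\circ h=f$, we may replace $\Psi$ by $h\circ\Psi$ and $A$ by $A\cup\{\xi_0\}$.

Along a segment, $f$ is constant until the segment first meets $\Sigma$. Consequently,
$$f(\tfrac54B)=f(\tfrac54B\cap\Sigma).\tag{4}$$

Fix a compact neighbourhood $A'\subseteq N$ of $A$, and put
$$\Gamma=\max_{A'}\|\nabla g\|,\qquad Q=E\cap\Psi(\mathbb R\times A').$$
The set $Q$ is compact. So $\Psi$ is uniformly continuous near $\Psi^{-1}(Q)$, and there are $\eta,c_1>0$ such that $\Psi^{-1}$ is defined and $c_1$-Lipschitz on $B(w,\eta)$ for each $w\in Q$. Choose $\tau\in(0,1)$ with
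$$c_1(2\Gamma+c_0)\tau\le\varepsilon/2.\tag{5}$$
Since $\int_1^\infty dr/r=\infty$, there are $\lambda>1$ and a smooth nondecreasing function $\omega:[0,\infty)\to[0,1]$ such that
$$\omega=0\text{ on }[0,1],\qquad \omega=1\text{ on }[\lambda,\infty),\qquad r\omega'(r)\le\tau.$$

*Step 2: Construction.* Let $a>0$ be small, and set $\rho=a/\tau$ and $\delta=\lambda\rho$. All the data of Step 1 are now fixed, and $o(1)$ refers to $a\downarrow0$.

Lemma 3.5 with $M=4\lambda/\tau^2$ gives a $(4\delta/\tau)$-separated set. Let $P$ be the finite set of its points $p$ such that $d(p,A)\le Ra$ and the curve $\Psi(\cdot,p)$ meets $\frac32B$. For $p\in P$, put
$$s_p=\max\{s\mid\Psi(s,p)\in\tfrac32B\}.$$
The balls $B(p,2\delta/\tau)$, $p\in P$, are disjoint, and they lie in $A'$ when $a$ is small. On each of them define
$$\chi_0(\xi)=\omega(|\xi-p|/\rho),\qquad\kappa(\xi)=p+\chi_0(\xi)(\xi-p).$$
Elsewhere put $\chi_0=1$ and $\kappa(\xi)=\xi$.

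The smooth map $\kappa$ is the identity outside the balls $\bar B(p,\delta)$ and moves points by at most $\delta$. It collapses $\bar B(p,\rho)$ to $p$, and it maps the shell $\rho\le|\xi-p|\le\delta$ onto $\bar B(p,\delta)$. Set
$$\tilde f(\Psi(s,\xi))=g(\kappa(\xi))+a\sum_{p\in P}\beta\Big(\frac{s-s_p}{\rho},\frac{\xi-p}{\rho}\Big),\qquad \chi(\Psi(s,\xi))=\chi_0(\xi).\tag{6}$$
Outside the image of $\Psi$, put $\tilde f=f$ and $\chi=1$.

*Step 3: The map $\tilde f$ is tubular.* The changes take place in the closed set $\Psi(\mathbb R\times\bigcup_p\bar B(p,\delta))$, so $\tilde f$ is $C^1$. The $p$th summand in (6) vanishes for $|\xi-p|\ge\rho/2$, whereas $g\circ\kappa$ is constant for $|\xi-p|\le\rho$. Hence $\operatorname{rank}\nabla\tilde f\le1$.

The new tube system consists of the restriction of $\Psi$ to $\mathbb R\times(N\setminus\bigcup_p\bar B(p,\rho/2))$ and the maps
$$(s,\xi)\mapsto\Psi\big((s_p,p)+\rho\Upsilon(s,\xi)\big),\qquad \xi\in B(0,2),\quad p\in P.$$
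Their images are disjoint, and we translate their cross-sections to disjoint positions in $\mathbb R^q$. The new tubes go to infinity at both ends, because the first coordinate of $\Upsilon$ does.

For the new compact set, take
$$\Big(A\cup\bigcup_p\bar B(p,\delta)\Big)\setminus\bigcup_pB(p,\rho)$$
together with the copy of $\bar B(0,1)$ in each new cross-section. By (6), $\tilde f$ is constant along each curve of the new system, and is locally constant outside the tubes over this compact set.

*Step 4: Properties (a)–(d).* By (3) and (6),
$$|\tilde f-f|\le\Gamma\delta+c_0a=o(1),\tag{7}$$
which gives (a).

For (b), suppose that $w=\Psi(s,\xi)\in E$ with $|\xi-p|\le\delta$ for some $p\in P$. Choose $\xi'$ in the shell around $p$ with $\kappa(\xi')=\xi$, and put $w'=\Psi(s,\xi')$. Then $\tilde f(w')=f(w)$, and $|w'-w|=o(1)$ uniformly. For every other $w$, take $w'=w$.

For $\xi,\xi'\in N$, put $\theta=1$ if $|\xi'-\xi|\ge\delta/\tau$, and $\theta=\max\{\chi_0(\xi),\chi_0(\xi')\}$ otherwise. We claim that, uniformly in $\xi$ and $\xi'$,
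$$|g(\kappa(\xi'))-g(\kappa(\xi))-\theta(g(\xi')-g(\xi))|\le(2\Gamma\tau+o(1))|\xi'-\xi|.\tag{8}$$
In the first case, the left side is at most $2\Gamma\delta$, which suffices.

In the second case, the left side vanishes unless one of the points lies in some $\bar B(p,\delta)$. Then both lie in $B(p,2\delta/\tau)$. By symmetry, assume that $r=|\xi-p|\le r'=|\xi'-p|$. The bound on $\omega'$ gives
$$|\kappa(\xi')-\kappa(\xi)-\theta(\xi'-\xi)|=r\big(\omega(r'/\rho)-\omega(r/\rho)\big)\le\tau(r'-r)\le\tau|\xi'-\xi|.$$
In particular, $|\kappa(\xi')-\kappa(\xi)|\le2|\xi'-\xi|$. Since $\nabla g=\nabla g(p)+o(1)$ on $B(p,2\delta/\tau)$, inequality (8) follows.

The summands in (6) have disjoint supports, so the second term of (6) is Lipschitz in $(s,\xi)$ with constant $c_0a/\rho=c_0\tau$. By (5) and (8), the inequality in (d) therefore holds whenever one of $w,w'$ lies in $Q$ and $|w'-w|<\eta$.

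The remaining cases of (d) hold with $\theta=1$. If $|w'-w|\ge\eta$, use (7). If $w,w'\in E\setminus Q$, then $\tilde f=f$ at both points.

For $w\in Q$, let $w'\to w$ in the inequality just proved. Then $\theta\to\chi(w)$, and (c) follows. Near a point of $E\setminus Q$ we have $\tilde f=f$ and $\chi=1$, so (c) holds there too.

*Step 5: Property (e).* We use the uniform continuity of $\Psi$ near $\Psi^{-1}(Q)$, with $a$ small.

If $\Psi(s,\xi)\in B$ and $|\xi-p|\le\rho$, then $\Psi(s,p)\in\frac32B$, so $s\le s_p$. Thus all summands in (6) vanish on $B$. Since $\kappa$ moves points by at most $\delta$, we obtain $\tilde f(B)\subseteq f(\frac54B)$.

By (4), each element of $f(\frac54B)$ equals $g(\xi)$ for some $\xi\in A$ and some $s$ with $\Psi(s,\xi)\in\frac54B$. The point $p$ that Lemma 3.5 assigns to $\xi$ satisfies $\Psi(s,p)\in\frac32B$, so it belongs to $P$. Hence
$$\tilde f(B)\subseteq\bigcup_{p\in P}B(g(p),a).\tag{9}$$

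On the other hand, $\Psi([s_p,s_p+c_0\rho]\times B(p,\rho/2))\subseteq2B$ for every $p\in P$. By (3) and (6), the image of this set under $\tilde f$ contains $g(p)+a[-1,1]^n$. So the open set on the right of (9) lies in $\tilde f(2B)$. □

*Proof of Theorem 3.2* Enumerate the closed balls with rational centres and positive rational radii as $B_0,B_1,\dots$, and let $r_j$ be the radius of $B_j$. Choose increasing closed balls $E_j\supseteq3B_j$, centred at the origin, with radii tending to infinity.

Start with $f_0=0$ and $\varepsilon_0=1$. Given $f_j$ and $\varepsilon_j$, obtain $f_{j+1}$ and $\chi_j$ from Proposition 3.1 applied to $f_j,B_j,E_j,\varepsilon_j$. By (e), there is $\mu_j>0$ such that the closed $\mu_j$-neighbourhood of $f_{j+1}(B_j)$ lies in $\operatorname{int}f_{j+1}(2B_j)$. Put
$$\varepsilon_{j+1}=\tfrac12\min\{\varepsilon_j,\mu_j,r_j\},\qquad\sigma_J=\sum_{j\ge J}\varepsilon_j.$$
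Then $\sigma_{j+1}\le\min\{\mu_j,r_j\}$. By (a), the maps $f_j$ converge uniformly to a continuous map $f$, and
$$f(B_j)\subseteq\operatorname{int}f_{j+1}(2B_j).$$

*Openness.* Let $w_{j+1}\in2B_j$. Repeated use of (b) gives points $w_i\in3B_j$, $i>j$, with
$$|w_{i+1}-w_i|\le\varepsilon_i,\qquad f_{i+1}(w_{i+1})=f_i(w_i).$$
Their limit $w^*\in3B_j$ satisfies $f(w^*)=f_{j+1}(w_{j+1})$. Thus $f_{j+1}(2B_j)\subseteq f(3B_j)$, and so $f(B_j)\subseteq\operatorname{int}f(3B_j)$ for all $j$. Every point of an open set $O$ lies in some $B_j$ with $3B_j\subseteq O$. Hence $f$ is open.

*Differentiability.* Put $\Pi_J(w)=\prod_{j\ge J}\chi_j(w)$. For $w,w'\in E_J$, iteration of (d) gives $\Theta\in[\Pi_J(w),1]$ such that
$$|f(w')-f(w)-\Theta(f_J(w')-f_J(w))|\le\sigma_J|w'-w|.\tag{10}$$
In particular, $f$ is Lipschitz on bounded sets.

Fix $w$, and take $J$ so large that $w\in\operatorname{int}E_J$. Iteration of (c) gives
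$$\limsup_{i\to\infty}\|\nabla f_i(w)-\Pi_J(w)\nabla f_J(w)\|\le\sigma_J.$$
Since $\sigma_J\to0$, the matrices $\nabla f_i(w)$ form a Cauchy sequence. Its limit $L$ has rank at most one and satisfies $\|L-\Pi_J(w)\nabla f_J(w)\|\le\sigma_J$.

The matrix $\Theta\nabla f_J(w)$ lies on the segment between $\Pi_J(w)\nabla f_J(w)$ and $\nabla f_J(w)$. Therefore (10) implies
$$\limsup_{w'\to w}\frac{|f(w')-f(w)-L(w'-w)|}{|w'-w|}\le2\sigma_J+\|\nabla f_J(w)-L\|.$$
The right side tends to zero as $J\to\infty$. So $f$ is differentiable at $w$, with $\nabla f(w)=L$.

Finally, precompose $f$ with a Lipschitz diffeomorphism of $\mathbb R^d$ onto the open unit ball. The resulting map is globally Lipschitz and keeps the other properties. □

### 3.3 A continuous map without semi-derivatives

**Theorem 3.3** *Let $n\ge2$ and $k\ge4$, and let $Y_0$ be a four-dimensional subspace of $\mathbb R^k$. There is a continuous map $F:\mathbb R^n\rightrightarrows\mathbb R^k$ with nonempty values in $Y_0$ such that, for every $(x_0,y_0)\in\operatorname{gr}F$ and every $m\ge1$:*

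(i) *$F$ has the $m$th-order proto-derivative at $(x_0,y_0)$;*

(ii) *$D_l^mF(x_0,y_0)(u)=\emptyset$ for all $u\in\mathbb R^n$.*

*In particular, $F$ has no semi-derivative of any order at any point.*

*Proof* Let $f:Y_0\to\mathbb R^2$ be given by Theorem 3.2. Let $\phi$ be a diffeomorphism of $\mathbb R^2$ onto an open disc contained in $f(Y_0)$, and let $\pi:\mathbb R^n\to\mathbb R^2$ be the projection onto the first two coordinates. Define
$$F(x)=\{y\in Y_0\mid f(y)=\phi(\pi x)\}.$$
The values are nonempty and the graph is closed. Since $f$ is open, $F$ is lower semicontinuous.

Near $y_0$, the map $h=\phi^{-1}\circ f$ is defined and differentiable, with rank at most one. For small $t>0$ and bounded $v'$, the relation $y_0+t^mv'\in F(x_0+tu')$ means that
$$v'\in Y_0,\qquad\pi u'=\frac{h(y_0+t^mv')-h(y_0)}{t}.\tag{11}$$
Put $L_1=\nabla h(y_0)$, and $L_m=0$ for $m\ge2$. The quotient in (11) tends to $L_mv$ as $t\downarrow0$ and $v'\to v$. Hence
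$$D^mF(x_0,y_0)(u)\subseteq\{v\in Y_0\mid L_mv=\pi u\}.\tag{12}$$

Conversely, let $v$ belong to the right side of (12), and let $t_j\downarrow0$. Take $v_j=v$. Define the first two coordinates of $u_j$ by (11), and let the others be those of $u$. Then $u_j\to u$ and (1) holds. So $v\in D_w^mF(x_0,y_0)(u)$, which proves (i).

The range of $L_m$ is a proper subspace of $\mathbb R^2$. By (12), every $u$ is therefore a limit of vectors $u_j$ with $D^mF(x_0,y_0)(u_j)=\emptyset$. By compactness of closed balls, we can choose $t_j\downarrow0$ such that
$$F(x_0+t_ju_j)\cap\bar B(y_0,jt_j^m)=\emptyset.$$
No bounded sequence $(v_j)$ satisfies (1) for these $t_j$ and $u_j$, and (ii) follows. The last assertion holds because $0\in D^mF(x_0,y_0)(0)$. □

*Remark 3.2* In these dimensions, the density conclusion of Theorem 3.1 fails even for compact-valued maps. Let $B$ be a closed ball of $Y_0$ centred at a point of $F(0)$, with boundary sphere $S$. The map
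$$F^\circ(x)=(F(x)\cap B)\cup S$$
is continuous and has compact values.

Its graph is the union of two closed graphs. Each has all proto-derivatives everywhere; for $F(\cdot)\cap B$, repeat the proof above with $v$ tangent to $B$ and $v_j\to v$ chosen so that $y_0+t_j^mv_j\in B$. Hence $F^\circ$ has all proto-derivatives everywhere. It has no semi-derivative on the nonempty relatively open part of its graph where $y\notin S$.

## 4 Applications to calculus and sensitivity analysis

### 4.1 The chain rule

For $G:\mathbb R\rightrightarrows\mathbb R^n$ with $x_0\in G(0)$, consider the inclusion
$$D^mF(x_0,y_0)\big(D^1G(0,x_0)(r)\big)\subseteq D^m(F\circ G)(0,y_0)(r),\qquad r\in\mathbb R.\tag{13}$$
In [1, Proposition 3.2(i)], it is derived from the proto-derivative property of the outer map and a subregularity condition on the pair of maps. The next observation identifies the points at which no condition on the pair is needed. Its sufficiency part is the known chain rule of [2].

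**Proposition 4.1** *Inclusion (13) holds for every such $G$ if and only if $F$ has the $m$th-order semi-derivative at $(x_0,y_0)$.*

*Proof* For sufficiency, apply the definition of $D_l^mF$ to sequences $t_j,u_j$ that realize a given $u\in D^1G(0,x_0)(r)$.

For necessity, let $v\in D^mF(x_0,y_0)(u)\setminus D_l^mF(x_0,y_0)(u)$. There are $\varepsilon>0$, a strictly decreasing sequence $t_j\to0$, and $u_j\to u$ such that
$$d\big(v,(F(x_0+t_ju_j)-y_0)/t_j^m\big)\ge\varepsilon\quad\text{for all }j.\tag{14}$$
Let $\operatorname{gr}G$ consist of $(0,x_0)$ and the points $(t_j,x_0+t_ju_j)$. Then $u\in D^1G(0,x_0)(1)$.

If (13) held, there would be $\tau_i\downarrow0$, $r_i\to1$ and $v_i\to v$ with $y_0+\tau_i^mv_i\in F(G(\tau_ir_i))$. For large $i$, the number $\tau_ir_i$ would be one of the $t_j$. Since $v_i/r_i^m\to v$, this contradicts (14). □

**Corollary 4.1** (i) *Under the assumptions of Theorem 3.1, there is a dense subset of $\operatorname{gr}F$ at whose points (13) holds with $m=1$ for every $G$.*

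(ii) *For the map of Theorem 3.3, at every point of the graph and for every $m$, inclusion (13) fails for some $G$.*

*Proof* Combine Proposition 4.1 with Theorems 3.1 and 3.3. □

### 4.2 Weak perturbation maps

Let $C\subseteq\mathbb R^k$ be a closed convex pointed cone with nonempty interior. The weak perturbation map of $F:\mathbb R^n\rightrightarrows\mathbb R^k$ is
$$W(x)=\operatorname{WMin}_CF(x)=\{y\in F(x)\mid(F(x)-y)\cap(-\operatorname{int}C)=\emptyset\}.$$
We consider the following assumptions. The second is the first-order cone condition of [1, Proposition 4.1(ii)], imposed at all points of $\operatorname{gr}W$.

(A1) $W$ is continuous and has the first-order proto-derivative at every point of its graph.

(A2) $D^1F(x,y)(0)\cap(-C)=\{0\}$ for all $(x,y)\in\operatorname{gr}W$.

Under these assumptions, the threshold for semi-derivatives lies between four and five objectives.

**Theorem 4.1** (i) *Assume* (A1) *and* (A2)*, and let $n=1$ or $k\le4$. Then $W$ has the first-order semi-derivative on a dense subset of $\operatorname{gr}W$. At each point $(x_0,y_0)$ of that subset,*
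$$D^1W(x_0,y_0)(u)\subseteq\operatorname{WMin}_CD^1F(x_0,y_0)(u)\quad\text{for all }u.\tag{15}$$

(ii) *If $n\ge2$ and $k\ge5$, there is a map $F$ satisfying* (A1) *and* (A2) *for which $W$ has nonempty values and has no semi-derivative of any order at any point.*

*Proof* (i) Since $W\subseteq F$, condition (A2) shows that no set $D^1W(x,y)(0)$ is the whole of $\mathbb R^k$. If $k\le4$, none of these sets contains a four-dimensional subspace. So Theorem 3.1 applies to $W$, under (a) or (b).

Let $(x_0,y_0)$ be a point at which $W$ has the semi-derivative. Take $v\in D^1W(x_0,y_0)(u)\subseteq D^1F(x_0,y_0)(u)$. Let $\tilde v\in D^1F(x_0,y_0)(u)$ be realized by sequences $t_j,u_j,\tilde v_j$. The semi-derivative property gives $v_j\to v$ with $y_0+t_jv_j\in W(x_0+t_ju_j)$. By weak efficiency, $\tilde v_j-v_j\notin-\operatorname{int}C$. Hence $\tilde v-v\notin-\operatorname{int}C$, which proves (15).

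(ii) Since $C$ is closed, convex and pointed, there is a linear hyperplane $H$ with $H\cap C=\{0\}$. Choose a four-dimensional subspace $Y_0\subseteq H$, and let $F$ be the map of Theorem 3.3. Differences of points of $F(x)$ lie in $H$, so $W=F$. Thus (A1) holds and $W$ has no semi-derivatives. Condition (A2) follows from (12). □

Inclusion (15) is the first-order case of the part of [1, Proposition 4.2] that is proved there by means of metric subregularity. Part (ii) concerns the existence of semi-derivatives, and does not assert that (15) fails.

## 5 Perspectives

Three questions remain open. The first concerns compact values. The map of Remark 3.2 has semi-derivatives at some points over the added sphere. We do not know whether a continuous map with nonempty compact values can have first-order proto-derivatives everywhere and semi-derivatives nowhere.

The second concerns the modulus of continuity. The Aubin property makes the two first-order notions coincide, while our construction gives no explicit modulus of lower semicontinuity. It would be useful to know which Hölder moduli, if any, allow the behaviour in Theorem 3.3.

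The third concerns higher rank. Lemma 3.2 shows that an open Lipschitz map $\mathbb R^{n+1}\to\mathbb R^n$ has regular points when $n\le2$. For $n\ge3$, it excludes only maps of rank at most one, and the remaining ranks seem to need a substitute for the factorization through trees.

## References

1. Anh, N.L.H.: Sensitivity analysis in constrained set-valued optimization via Studniarski derivatives. Positivity **21**, 255–272 (2017)
2. Anh, N.L.H., Khanh, P.Q.: Calculus and applications of Studniarski's derivatives to sensitivity and implicit function theorems. Control Cybern. **43**, 33–57 (2014)
3. Bates, S., Johnson, W.B., Lindenstrauss, J., Preiss, D., Schechtman, G.: Affine approximation of Lipschitz functions and nonlinear quotients. Geom. Funct. Anal. **9**, 1092–1127 (1999)
4. Choquet, G.: Convergences. Ann. Univ. Grenoble **23**, 57–112 (1947–1948)
5. Diem, H.T.H., Khanh, P.Q., Tung, L.T.: On higher-order sensitivity analysis in nonsmooth vector optimization. J. Optim. Theory Appl. **162**, 463–488 (2014)
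6. Esmayli, B., Hajłasz, P.: Lipschitz mappings, metric differentiability, and factorization through metric trees. arXiv:2106.15763
7. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
8. Gfrerer, H.: On strict proto-differentiability of set-valued mappings. arXiv:2411.01346
9. Goldstein, P., Hajłasz, P., Pankka, P.: Topologically nontrivial counterexamples to Sard's theorem. arXiv:1804.07658
10. Hurewicz, W., Wallman, H.: Dimension Theory. Princeton University Press, Princeton (1941)
11. Katznelson, Y., Stromberg, K.: Everywhere differentiable, nowhere monotone, functions. Am. Math. Mon. **81**, 349–354 (1974)
12. Kaufman, R.: A singular map of a cube onto a square. J. Differ. Geom. **14**, 593–594 (1979)
13. Penot, J.P.: Differentiability of relations and differential stability of perturbed optimization problems. SIAM J. Control Optim. **22**, 529–551 (1984)
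14. Pompeiu, D.: Sur les fonctions dérivées. Math. Ann. **63**, 326–332 (1907)
15. Rockafellar, R.T.: Maximal monotone relations and the second derivatives of nonsmooth functions. Ann. Inst. H. Poincaré Anal. Non Linéaire **2**, 167–184 (1985)
16. Rockafellar, R.T.: Proto-differentiability of set-valued mappings and its applications in optimization. Ann. Inst. H. Poincaré Anal. Non Linéaire **6**, 449–482 (1989)
17. Rockafellar, R.T., Wets, R.J.B.: Variational Analysis. Springer, Berlin (1998)
18. Solomon, Y., Weiss, B.: Dense forests and Danzer sets. Ann. Sci. Éc. Norm. Supér. **49**, 1053–1074 (2016)
19. Studniarski, M.: Necessary and sufficient conditions for isolated local minima of nonsmooth functions. SIAM J. Control Optim. **24**, 1044–1049 (1986)
20. Sun, X.K., Li, S.J.: Weak lower Studniarski derivative in set-valued optimization. Pacific J. Optim. **8**, 307–320 (2012)
21. Wenger, S., Young, R.: Lipschitz homotopy groups of the Heisenberg groups. Geom. Funct. Anal. **24**, 387–402 (2014)
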